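\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\uV}{\underline V}
\newcommand{\uQ}{\underline Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Monotone Policy Improvement Attains the Minimax Rate\\ under Single-Policy Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
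Monotone improvement is a central goal of safe policy optimization. Existing guarantees either exempt the policies that collect the data or stop short of global optimality. We give a method for unknown episodic Markov decision processes whose expected return, with high probability, never decreases from one episode to the next. If the initial policy covers an optimal policy with concentrability at most $C$, the optimality gap in every episode $t$ is $\tilde{\mathcal O}(\sqrt{H^3SC/t})$, where $H$ is the horizon and $S$ is the number of states per step. The bound has no burn-in term and is polylogarithmic in the number of actions. It is minimax optimal in $(H,S,C,t)$ up to logarithms, even among methods that are not monotone. The proof extends the inherent exploration argument of Li and Lan from action probabilities to occupancy measures: poorly sampled pairs receive the worst possible value, and a Tsallis regularizer keeps the optimal policy from being starved of data. We also show that monotone methods need coverage. Starting from the uniform policy, they can require $2^{\Omega(H)}$ episodes with two states and two actions.
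\end{abstract}

\section{Introduction}\label{sec:intro}

Our setting is an episodic Markov decision process (MDP) with horizon $H$. Its state space $\cS$ is divided into $H$ layers of at most $S$ states each, and the first layer is a single state $s_1$. Each state offers at most $A$ actions, and $\cZ$ is the set of state-action pairs. Playing $z=(s,a)$ produces a reward $r\in[0,1]$ and a state $s'$ in the next layer, drawn from an unknown joint law. The last layer leads to a terminal state.

A policy is any rule for acting during one episode, and may use randomization and memory. We write $J(\pi)$ for its expected total reward and $d^\pi(z)$ for the probability that it plays $z$. Let $J^*=\max_\pi J(\pi)$.

A learner is handed an incumbent policy $\mu$. Before episode $t$ it selects a policy $\pi_t$ from what it has seen, and the episodes it plays are its only source of data. We ask that no change of policy ever make things worse.

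\begin{definition}\label{def:mono}
A learner is \emph{$\delta$-monotone} on an MDP if, with probability at least $1-\delta$,
\[
J(\mu)\le J(\pi_1)\le J(\pi_2)\le\cdots .
\]
\end{definition}

The question is whether a monotone learner can reach $J^*$, and how fast. The answer turns out to depend on a condition familiar from offline reinforcement learning.

\begin{assumption}\label{ass:cov}
Some deterministic Markov optimal policy $\pi^*$ satisfies $d^{\pi^*}(z)\le C\,d^\mu(z)$ for all $z\in\cZ$.
\end{assumption}

Three lines of work come close to this question.

The first line certifies each update. Conservative policy iteration \cite{KL02} improves monotonically, but estimates advantages from restarts and uniformly random actions, and its guarantee does not apply to those episodes. The improvement bounds behind safe policy iteration \cite{PRPC13} and trust region methods \cite{TRPO} likewise presuppose accurate advantages. High-confidence policy improvement \cite{TTG15} and safe policy gradients \cite{PPR22} work with the data of the deployed policies, but do not guarantee global optimality. For a single state, monotonicity in expectation has been studied for learning rules \cite{BMS04} and under a Bayesian prior \cite{SS21}.

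The second line explores under a weaker requirement. Conservative exploration \cite{GGLP20,LHSY23} stays above a fixed threshold that lies strictly below the value of the incumbent, and spends the margin on exploration. Uniform last-iterate guarantees \cite{LLWY24} bound the gap in every episode by a decreasing function. Both allow the return to fall.

The third line learns from the incumbent alone. Under Assumption \ref{ass:cov}, pessimistic offline methods find an $\epsilon$-optimal policy from $\tilde{\mathcal O}(H^3SC/\epsilon^2)$ episodes of $\mu$ \cite{RZMJR21,XJWXB21,LSCCW24}. Running $\mu$ and then switching once, if the switch can be certified, is monotone. However, it serves only one accuracy fixed in advance, and its regret over $T$ episodes is of order $T^{2/3}$. The switch cannot simply be repeated, because the improved policy need not cover $\pi^*$.

\medskip
\noindent{\bf Contributions.}
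We settle the question by a method whose improved policies keep covering $\pi^*$.

First, we prove that the method is $\delta$-monotone on every MDP, and that under Assumption \ref{ass:cov}
\[
J^*-J(\pi_t)=\tilde{\mathcal O}\big(\sqrt{H^3SC/t}\big)\qquad\text{for all } t\ge1
\]
(Theorem \ref{thm:main}). Thus the learner always acts as well as the minimax offline guarantee for $t$ episodes of $\mu$, although it has been moving away from $\mu$. We know of no earlier global convergence rate under Definition \ref{def:mono}. The resulting regret bound $\tilde{\mathcal O}(\sqrt{H^3SCT})$, with no polynomial dependence on $A$, appears to be new even without monotonicity.

Second, we carry the key idea of Li and Lan \cite{LL23} over to the state space. For policy mirror descent, they assign the worst possible value to rarely played actions. They then show by induction that optimal actions never become rare, with a polynomial bound when the divergence is of Tsallis type. A mixing assumption supplies their coverage of states. Having no such assumption, we place a variance-weighted Tsallis entropy on the occupancy measure. The new difficulty is that a planner can overfit and report coverage that does not exist. We remove such coverage in logarithmically many validation rounds, without losing a factor of $S$ or $H$.

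Third, we address optimality. By a lower bound of \cite{XJWXB21}, the rate is optimal up to logarithms whenever $A\ge C$. We prove that monotone learners need $\Omega(H^2C/\epsilon^2)$ episodes even when $S=A=2$ (Theorem \ref{thm:lower}). Unconstrained learners need no coverage at all \cite{AOM17}.

\subsection{Notation and Terminology}

Let $K=SH$ and $d^*=d^{\pi^*}$. Functions $V$ on $\cS$ are extended by zero to the terminal state. For the outcome $(r,s')$ of $z$, put
\[
P_zV=\EE V(s'),\quad T_zV=\EE[r+V(s')],\quad \Var_z(V)=\Var\,V(s'),\quad \sigma_z(V)^2=\Var\,(r+V(s')).
\]
The optimal value function is $V^*$, and $\sigma_z^*=\sigma_z(V^*)$. When $s$ and $z$ occur in one expression, $s$ is the state of $z$. Inner products and inequalities between vectors are taken over $\cZ$. A mixture of policies draws one component at the start of each episode, so $J$ and $d^\pi$ are linear under mixing. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

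\section{Conservative Policy Updates}\label{sec:outer}

This section presents the outer loop and identifies the quantity it must keep small. The inputs are $C\ge1$ and $\delta\in(0,1)$. Epoch $j=0,1,\dots$ uses the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
\eps=H2^{-j},\qquad L=\big\lceil c_0\log(2^{j+1}SAHC/\delta)\big\rceil,\qquad n=\lceil L^6H^2KC/\eps^2\rceil,\\
m=\lceil n\eps/(HL)\rceil,\qquad k=\lfloor L/16\rfloor,\qquad \kappa=16C/m,\qquad \zeta=\kappa KL .
\end{gathered}
\end{equation}
We add the subscript $j$ only when comparing epochs. Note that
\begin{equation}\label{eq:zeta}
H\zeta\le 16\,\eps/L^4\qquad\text{and}\qquad L_{j+1}\le2L_j .
\end{equation}
Here $c_0$ is a sufficiently large absolute constant, and the hidden constants in our lemmas do not depend on it. We may therefore assume that $L$ exceeds any given absolute constant, and that any given polynomial in $n$, $L$ and $2^{j+1}SAHC/\delta$ is at most $e^{L/200}$.

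Let $\pi^{(0)}=\mu$. Writing $\pi=\pi^{(j)}$, epoch $j$ has four steps.
\begin{enumerate}
\item Run $\pi$ for $3n$ episodes, and let $\hat J$ be their average return.
\item From the first $2n$ episodes, compute a pessimistic value function $\uV$ (Section \ref{sec:critic}).
\item From those of the last $n$ episodes in which the mixture $\pi$ drew $\mu$, compute a target policy $\nu$ (Sections \ref{sec:flows} and \ref{sec:design}).
\item If $\uV(s_1)-\hat J\ge3\eps$, \emph{accept} and set $\pi^{(j+1)}=\frac12\pi+\frac12\nu$. Otherwise \emph{reject} and set $\pi^{(j+1)}=\pi$.
\end{enumerate}
The epoch also rejects if Step 2 or 3 cannot be completed. The update is an episode-level version of the conservative mixture of \cite{KL02}, and the test is in the spirit of \cite{TTG15}.

\medskip
\noindent{\bf Improvement versus coverage.}
The error of Step 2 will be governed by
\[
\Psi_n(\pi)=\sum_z\frac{d^*(z)\,\sigma_z^*}{\sqrt{1+nd^\pi(z)}}\qquad\text{and}\qquad
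\chi_n(\pi)=\sum_z\frac{d^*(z)}{1+nd^\pi(z)} .
\]
The weight of $\mu$ in $\pi^{(j)}$ is at least $2^{-j}=\eps/H$, and $d^*$ has at most $K$ nonzero entries. Hence Assumption \ref{ass:cov} gives
\begin{equation}\label{eq:chi}
\chi_n(\pi)\le \frac{KCH}{n\eps}\le\frac{\eps}{HL^6}.
\end{equation}
To bound $\Psi_n$ we use a standard total variance estimate.

\begin{lemma}\label{lem:tv}
For every policy and every starting state, the expected sum of $(\sigma^*_z)^2$ over the pairs played is at most $3H^2$.
\end{lemma}
\begin{proof}
Since $P_zV^*\le V^*(s)\le H$, we have $\Var_z(V^*)\le\EE(H-V^*(s'))^2-(H-V^*(s))^2$. In expectation the right side telescopes to at most $H^2$. Finally, $(\sigma_z^*)^2\le2\Var_z(V^*)+1$.
\end{proof}

By Cauchy--Schwarz, $\Psi_n\le\sqrt{3H^2\chi_n}$. Under Assumption \ref{ass:cov} we have $\chi_n(\mu)\le KC/n$, so
\begin{equation}\label{eq:base}
\Psi_n(\mu)\lesssim\eps/L^3 .
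\end{equation}
For later policies, \eqref{eq:chi} yields only $\Psi_n(\pi)\lesssim\sqrt{H\eps}/L^3$, whereas we need a bound below $\eps$. The remaining weight on $\mu$ is therefore not enough. The targets $\nu$ must cover $\pi^*$ themselves, while being certifiably better than the current policy.

\medskip
\noindent{\bf Independent samples.}
We use a form of the two-fold subsampling of \cite{LSCCW24}. Take at most $L$ batches of $N$ episodes of a policy $\pi'$, and let $c_z$ count the visits to $z$ in the first batch. Set $N_z=\lfloor c_z/4\rfloor$ if $c_z\ge L$, and $N_z=0$ otherwise. Each further batch yields a \emph{table}, consisting of the first $N_z$ outcomes of every $z$.

Below, \emph{with high probability} means with probability $1-O(LKA)e^{-L/70}$, conditionally on earlier epochs.

\begin{lemma}\label{lem:sub}
With high probability, the tables can be filled and coincide with ideal tables whose entries, given $(N_z)$, are independent draws from the true laws. Moreover,
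\[
Nd^{\pi'}(z)/8\le N_z\le Nd^{\pi'}(z)\ \text{ if }N_z>0,\qquad Nd^{\pi'}(z)\le2L\ \text{ if }N_z=0 .
\]
\end{lemma}

The proof is in Appendix \ref{app}. We analyze the ideal tables from now on. By Hoeffding's inequality, $|\hat J-J(\pi)|\le\eps/2$ with high probability. Since $(k+2)m\le n\eps/(4H)$ and $n\eps/H\ge L^6$, a Chernoff bound shows that Step 3 has at least $(k+2)m$ episodes of $\mu$ with high probability.

The \emph{good event} of an epoch is the intersection of these events with those of Lemmas \ref{lem:conc}, \ref{lem:faith} and \ref{lem:valid}. It fails with probability at most $\delta2^{-j-1}$. All other lemmas below are deterministic statements on the good event.

\section{Truncated Pessimistic Evaluation}\label{sec:critic}

Step 2 is value iteration with Bernstein penalties, as in \cite{LSCCW24}. Apply Lemma \ref{lem:sub} to two batches of $n$ episodes of $\pi$, and call the resulting counts $n_z$. Proceed backward through the layers. If $n_z>0$, let $\hat T_z$ and $\hat\sigma_z^2$ be the sample mean and the unbiased sample variance of $r+\uV(s')$ in the table, and set
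\[
\uQ_z=\Big[\hat T_z-\hat\sigma_z\sqrt{L/n_z}-HL/n_z\Big]_+ .
\]
If $n_z=0$, truncate by setting $\uQ_z=\hat\sigma_z=0$. Let $\uV(s)=\max_a\uQ_{s,a}$, and let $\hat\pi$ be a greedy policy for $\uQ$. By induction, $r+\uV(s')\in[0,H]$. Define
\[
g_z=\uV(s)-\uQ_z\ge0,\qquad e_z=T_z\uV-\uQ_z,\qquad p_z=\frac{L}{1+nd^\pi(z)} .
\]
Of these three vectors, the learner knows only $g$.

\begin{lemma}\label{lem:conc}
With high probability, every $z$ satisfies
\[
0\le e_z\lesssim\sigma_z(\uV)\sqrt{p_z}+Hp_z\qquad\text{and}\qquad|\hat\sigma_z-\sigma_z(\uV)|\lesssim H\sqrt{p_z}.
\]
\end{lemma}
\begin{proof}
If $n_z=0$, then $p_z\ge1/3$ and both claims are immediate. Otherwise $L/n_z\le16p_z$. Given the counts, the values of $\uV$ on the next layer are independent of the samples of $z$.

Consider $N\ge2$ independent copies of a $[0,1]$-valued variable with standard deviation $\sigma$. By \cite{MP09}, with probability $1-O(e^{-x})$, the sample mean has error at most $\hat\sigma\sqrt{2x/N}+7x/(3(N-1))$, and $|\hat\sigma-\sigma|\le\sqrt{2x/(N-1)}$. Rescale by $H$ and take $x=L/5$. Then $|\hat\sigma_z-\sigma_z(\uV)|\le H\sqrt{L/n_z}$, and $|\hat T_z-T_z\uV|$ is at most the penalty subtracted in $\uQ_z$. Hence $e_z$ lies between zero and twice that penalty.
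\end{proof}

Because $e\ge0$, backward induction gives $\uV\le V^{\hat\pi}\le V^*$, where $V^{\hat\pi}$ is the value function of $\hat\pi$. Put
\[
D=V^*-\uV\in[0,H],\qquad E=\ip{d^*}{e},\qquad \xi_z=(\hat\sigma_z-\sigma_z^*)^2 .
\]
The definitions and the bound $|\sigma_z(\uV)-\sigma_z^*|\le\sqrt{\Var_z(D)}$ give
\begin{align}
D(s)-P_zD&=\big(V^*(s)-T_zV^*\big)+e_z-g_z\ \ge\ -g_z,\label{eq:D}\\
\xi_z&\lesssim\Var_z(D)+H^2p_z .\label{eq:xi}
\end{align}
As in \cite{LL23}, truncation creates a large bias of one sign, and only the bias along $\pi^*$ matters.

\begin{lemma}\label{lem:critic}
Under Assumption \ref{ass:cov},
\[
D(s_1)+\ip{d^*}{g}=E,\qquad E\lesssim\sqrt L\,\Psi_n(\pi)+\eps/L^5,\qquad \ip{d^*}{\xi}\lesssim H(E+\eps).
\]
\end{lemma}
\begin{proof}
On the support of $d^*$, \eqref{eq:D} reads $D(s)-P_zD=e_z-g_z$. Summing against $d^*$ proves the identity. Telescoping $D^2$ in the same way gives
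\[
\ip{d^*}{\Var(D)}\le\sum_zd^*(z)\big(D(s)^2-(P_zD)^2\big)\le2HE .
\]
Since $\ip{d^*}{p}=L\chi_n(\pi)$, the third claim follows from \eqref{eq:xi} and \eqref{eq:chi}. Finally, Lemma \ref{lem:conc}, Cauchy--Schwarz and \eqref{eq:chi} give
\[
E\lesssim\sqrt L\,\Psi_n(\pi)+\sqrt{LHE\chi_n(\pi)}+HL\chi_n(\pi)\le\sqrt L\,\Psi_n(\pi)+\sqrt{E\eps/L^5}+\eps/L^5 .
\]
Solving for $E$ proves the second claim.
\end{proof}

\section{Planning with Empirical Flows}\label{sec:flows}

Step 3 has far fewer samples than Step 2. They suffice because it estimates only nonnegative quantities, and only to multiplicative accuracy. This section establishes that accuracy uniformly over a polytope of plans.

Apply Lemma \ref{lem:sub} to $k+2$ batches of $m$ episodes of $\mu$. This gives counts $m_z$ and empirical transition kernels $\hat P^0,\dots,\hat P^k$, which are independent given the counts. Define the capacity set
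\[
\cK=\Big\{x\in\mathbb R_+^{\cZ}:\ x_z\le\kappa m_z\ \text{for all }z,\quad\sum_{z:\,m_z>0}x_z/m_z\le\kappa K\Big\}.
\]
The last constraint is a convex substitute for the sparsity of a deterministic policy. Vectors in $\cK$ vanish where $m_z=0$, so the kernels are never needed there.

\subsection{Uniform Accuracy}

\begin{definition}
A kernel $\hat P$ is \emph{faithful} if, for all $x\in2\cK$, $V:\cS\to[0,1]$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:faith}
\Big|\sum_zx_z(\hat P_z-P_z)V\Big|\le\alpha\ip{x}{\Var(V)}+4\zeta/\alpha .
\end{equation}
\end{definition}

The true kernel is trivially faithful. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:faith}
With high probability, $\hat P^0,\dots,\hat P^k$ are faithful.
\end{lemma}

A \emph{$\hat P$-flow} is a vector $d\ge0$ with $\sum_ad(s,a)\le q(s)$ for all $s$. Here the \emph{inflow} is $q(s_1)=1$, and $q(s')=\sum_zd(z)\hat P_z(s')$ for $s'\ne s_1$. A flow may lose mass at any state, and its entries are at most one. Its \emph{action weights} are $\varpi(a|s)=d(s,a)/q(s)$, with $0/0=0$.

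The following lemma bounds a variance through $V^2$, a device also used in \cite{ZJD21}.

\begin{lemma}\label{lem:transfer}
Let $\hat P$ be faithful, let $d\in2\cK$ be a $\hat P$-flow, and let $V:\cS\to[0,B]$. Put
\[
\Delta_s=q(s)V(s)-\sum_ad(s,a)P_{s,a}V,\qquad X=\sum_s[\Delta_s]_+ .
\]
Then $\ip{d}{\Var(V)}\lesssim BX+B^2\zeta$. Moreover, for all $\eta\in(0,1]$,
\[
\Big|\sum_s\Delta_s-V(s_1)\Big|\le\eta X+O(B\zeta/\eta).
\]
\end{lemma}
\begin{proof}
By scaling, take $B=1$. Let $\Err(V)=\sum_zd(z)(\hat P_z-P_z)V$ and $Y=\ip{d}{\Var(V)}$. The definition of the inflow gives $\sum_s\Delta_s-V(s_1)=\Err(V)$. The same identity for $V^2$ gives
\[
Y\le|\Err(V^2)|+\sum_s\Big(q(s)V(s)^2-\sum_ad(s,a)(P_{s,a}V)^2\Big)\le|\Err(V^2)|+2X .
\]
In the last step we applied Jensen's inequality to the action weights, and then $v^2-w^2\le2[v-w]_+$ for $v,w\in[0,1]$. Since $\Var_z(V^2)\le4\Var_z(V)$, \eqref{eq:faith} with $\alpha=1/8$ gives $|\Err(V^2)|\le Y/2+O(\zeta)$. Hence $Y\le4X+O(\zeta)$. Now apply \eqref{eq:faith} to $V$ with $\alpha=\eta/4$.
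\end{proof}

We will plan over the polytope
\[
\cP=\{d\in\cK:\ d\text{ is a $\hat P^0$-flow and }\ip{d}{g}\le\eps\},
\]
which contains zero. Each $d\in\cP$ defines a policy $\pi_d$. At state $s$ it plays $a$ with probability $\varpi(a|s)$. With the remaining probability it \emph{switches} to $\hat\pi$, for the current step and all later ones.

\begin{lemma}\label{lem:safe}
Every $d\in\cP$ satisfies $J(\pi_d)\ge\uV(s_1)-2\eps$. If $D(s_1)\le\eps$, then also $\ip{d}{\xi}\lesssim H\eps$.
\end{lemma}
\begin{proof}
Let $W$ be the value function of $\pi_d$ before it has switched, and let $U=[\uV-W]_+$. We know that $V^{\hat\pi}\ge\uV$ and $\uV(s)\le g_z+T_z\uV$. Therefore
\[
U(s)\le\sum_a\varpi(a|s)\big(g_{s,a}+P_{s,a}U\big).
\]
In Lemma \ref{lem:transfer} with $V=U$ we thus have $X\le\ip dg\le\eps$. Taking $\eta=1/2$ and using \eqref{eq:zeta}, we obtain $U(s_1)\le\frac32\eps+O(H\zeta)\le2\eps$.

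Next take $V=D$ and $\eta=1/2$. By \eqref{eq:D} and $D\ge0$, we have $\Delta_s\ge-\sum_ad(s,a)g_{s,a}$. Hence
\[
X\le\sum_s\Delta_s+\eps\le D(s_1)+X/2+O(H\zeta)+\eps .
\]
So $X\lesssim\eps$ and $\ip{d}{\Var(D)}\lesssim H\eps$. Also $m_z\le md^\mu(z)\le nd^\pi(z)$, which gives $\ip dp\le L\kappa K=\zeta$. The second claim now follows from \eqref{eq:xi}.
\end{proof}

\subsection{Transport and Validation}

Let $d$ be a flow with inflow $q$ and action weights $\varpi$. Its \emph{transport} to another kernel is the flow $d'$ of that kernel defined, layer by layer, by
\[
d'(s,a)=\varpi(a|s)\min\{q'(s),2q(s)\},
\]
where $q'$ is the inflow of $d'$. Clearly $d'\le2d$. We show that little is lost in transport.

\begin{lemma}\label{lem:transport}
Let $d\in\cK$ be a flow of a faithful kernel, and let $d'$ be its transport to another faithful kernel. If $0\le f_z\le(\sigma^*_z)^2/(3H)$ for all $z$, then for all $\eta\in(0,1]$,
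\[
\ip{d-d'}{f}\le3\eta\ip df+O(H\zeta/\eta).
\]
\end{lemma}
\begin{proof}
We first bound the clipped mass $M=\sum_s[q'(s)-2q(s)]_+$. Let $b(s)=[q'(s)-2q(s)]_+/q'(s)$, with $0/0=0$, and define $U:\cS\to[0,1]$ by
\[
U(s)=b(s)+(1-b(s))\sum_a\varpi(a|s)P_{s,a}U .
\]
Apply Lemma \ref{lem:transfer} to $U$ with $\eta=1/10$, once for each flow. For $d'$ we have $\Delta_s=q'(s)b(s)$, and these terms sum to $M$. For $d$ we have $0\le\Delta_s\le q(s)b(s)\le q'(s)b(s)/2$. Hence
\[
0.9M-O(\zeta)\le U(s_1)\le0.55M+O(\zeta),
\]
and so $M\lesssim\zeta$.

Now define $V(s)=\sum_a\varpi(a|s)(f_{s,a}+P_{s,a}V)$. Lemma \ref{lem:tv} gives $0\le V\le H$. For $d$ we have $\Delta_s=\sum_ad(s,a)f_{s,a}$. For $d'$ we have $\Delta_s=\sum_ad'(s,a)f_{s,a}+q'(s)b(s)V(s)$. Lemma \ref{lem:transfer} gives
\[
(1-\eta)\ip df-O(H\zeta/\eta)\le V(s_1)\le(1+\eta)\big(\ip{d'}{f}+HM\big)+O(H\zeta/\eta).
\]
The claim follows because $\ip{d'}f\le2\ip df$.
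\end{proof}

A flow chosen using $\hat P^0$ may reach some states only through sampling noise. To detect this, we transport it to a fresh kernel. For $d\in\cP$ with transport $d'$ to $\hat P^i$, define its \emph{validated part} by
\[
\tilde d(s,a)=\min\{d(s,a),d'(s,a)\}\cdot\mathbf 1\{q'(s)\ge6\kappa L\}.
\]
The indicator removes a total mass of at most $6\zeta$. For $f$ as in Lemma \ref{lem:transport}, we have $f\le H$, and we may apply that lemma to $f\cdot\mathbf 1\{d>d'\}$. This yields
\begin{equation}\label{eq:validloss}
\ip{d-\tilde d}{f}\le3\eta\ip df+O(H\zeta/\eta).
\end{equation}

\begin{lemma}\label{lem:valid}
For $i=1,\dots,k$, let $d_i\in\cP$ be chosen without using the table of $\hat P^i$, and let $\tilde d_i$ be its part validated with $\hat P^i$. With high probability, $\tilde d_i\le3d^{\pi_{d_i}}$ for all $i$.
\end{lemma}
\begin{proof}
Fix $i$ and a state $\bar s$, and condition on everything except the table of $\hat P^i$. Let $\rho(s)$ be the true probability that $\pi_{d_i}$ reaches $\bar s$ from $s$ without switching. For each layer $h$ up to that of $\bar s$, put
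\[
F_h=\prod_{s\text{ in layer }h}(1+\rho(s))^{q'(s)/(2\kappa)} .
\]
The values of $d'$ on layer $h$ depend only on samples from earlier layers. Each of the $m_z$ samples $s'$ of a pair $z$ in layer $h$ contributes to $F_{h+1}$ a factor $1+\rho(s')$ raised to the power $d'(z)/(2\kappa m_z)\le1$. By Jensen's inequality and concavity of the logarithm,
\[
\EE[F_{h+1}\mid\text{samples of layers before }h]\le\prod_{z\text{ in layer }h}(1+P_z\rho)^{d'(z)/(2\kappa)}\le F_h .
\]
Therefore $\EE\,2^{q'(\bar s)/(2\kappa)}\le e^{\rho(s_1)/(2\kappa)}$. By Markov's inequality, $q'(\bar s)\log2\le\rho(s_1)+2\kappa L$ with probability at least $1-e^{-L}$. On this event, $q'(\bar s)\ge6\kappa L$ implies $q'(\bar s)\le3\rho(s_1)$. Hence
\[
\tilde d_i(\bar s,a)\le3\rho(s_1)\varpi(a|\bar s)\le3d^{\pi_{d_i}}(\bar s,a).
\]
A union bound over $i$ and $\bar s$ finishes the proof.
\end{proof}

\section{Policy Improvement with Tsallis Regularization}\label{sec:design}

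We now construct the target $\nu$, show that it keeps $\pi^*$ covered, and deduce global convergence.

\subsection{The Target Policy}

Let $\tau=HL^3$, and define
\[
\Phi(y)=\sum_z\phi_z(y_z),\qquad\phi_z(x)=\frac2n\Big(\sqrt{n\hat\sigma_z^2x+\tau^2}-\tau\Big),\qquad
\phi_z'(x)=\frac{\hat\sigma_z^2}{\sqrt{n\hat\sigma_z^2x+\tau^2}} .
\]
This is a Tsallis entropy of index $1/2$, weighted by $\hat\sigma_z$ and shifted so that its slope is at most $\hat\sigma_z^2/\tau$. Tsallis entropy on occupancy measures appears in \cite{JL20}. Obtaining coverage from the optimality condition of a concave objective is a known technique, both for contextual bandits \cite{AHKLLS14} and for MDPs \cite{ZJZJ22,LYCF24,AFK24}.

Start from $y_0=0$. For $i=1,\dots,k$, set the price $\theta_i=(1+i/k)\,\eps/L$ and compute
\begin{equation}\label{eq:design}
(\lambda_i,d_i)\in\operatorname*{argmax}_{\lambda\ge0,\ d\in\cP}\ \Phi(y_{i-1}+\lambda d)-\theta_i\lambda,\qquad y_i=y_{i-1}+\lambda_i\tilde d_i,
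\end{equation}
where $\tilde d_i$ is validated with $\hat P^i$. The maximum exists because $\cP$ is compact and $\Phi$ grows at most like $\sqrt\lambda$. If $\sum_i\lambda_i>1$, the epoch rejects. Otherwise $\nu$ draws $\pi_{d_i}$ with probability $\lambda_i$, and $\hat\pi$ with the remaining probability. By Lemmas \ref{lem:safe} and \ref{lem:valid},
\begin{equation}\label{eq:nu}
J(\nu)\ge\uV(s_1)-2\eps\qquad\text{and}\qquad d^\nu\ge y_k/3 .
\end{equation}
Neither bound uses Assumption \ref{ass:cov}.

Each round repairs the coverage that failed validation in the previous one. The rising price makes these repairs shrink geometrically.

\begin{lemma}\label{lem:design}
If $D(s_1)\le\eps$, then $\sum_i\lambda_i\le1$, and $\ip{d}{\nabla\Phi(y_k)}\lesssim\eps/L$ for every $d\in\cP$.
\end{lemma}
\begin{proof}
Since $\hat\sigma_z^2\le2(\sigma_z^*)^2+2\xi_z$, any $f$ with $0\le f_z\le\hat\sigma_z^2/\tau$ splits as
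\begin{equation}\label{eq:split}
f=f^{(1)}+f^{(2)},\qquad0\le f^{(1)}_z\le(\sigma^*_z)^2/(3H),\qquad0\le f^{(2)}_z\le2\xi_z/\tau .
\end{equation}
Define the planned gain and the validation loss of round $i$ by
\[
\gamma_i=\Phi(y_{i-1}+\lambda_id_i)-\Phi(y_{i-1}),\qquad\ell_i=\Phi(y_{i-1}+\lambda_id_i)-\Phi(y_i).
\]
Comparison with $\lambda=0$ in \eqref{eq:design} shows that $\gamma_i\ge\theta_i\lambda_i\ge\lambda_i\eps/L$.

\emph{The loss is small.} Let $f_z$ be the secant slope of $\phi_z$ between $y_i(z)$ and $y_{i-1}(z)+\lambda_id_i(z)$, or zero if these points coincide. Then $\ell_i=\lambda_i\ip{d_i-\tilde d_i}{f}$, and concavity gives $\lambda_i\ip{d_i}{f}\le\gamma_i$. Split $f$ as in \eqref{eq:split}. Bound the first part by \eqref{eq:validloss} with $\eta=1/L$, and the second by Lemma \ref{lem:safe}. With \eqref{eq:zeta}, this gives
\[
\ell_i\le3\gamma_i/L+\lambda_i\,O(H\zeta L+H\eps/\tau)\le3\gamma_i/L+O(\lambda_i\eps/L^3)\le4\gamma_i/L .
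\]

\emph{The gains decay.} Let $\lambda\ge0$ and $d\in\cP$. By convexity, $\lambda_id_i+\lambda d\in(\lambda_i+\lambda)\cP$. Monotonicity of $\Phi$ and optimality in \eqref{eq:design} then give
\begin{equation}\label{eq:resid}
\Phi(y_i+\lambda d)-\Phi(y_i)\le\Phi(y_{i-1}+\lambda_id_i+\lambda d)-\Phi(y_i)\le\theta_i\lambda+\ell_i .
\end{equation}
For $i<k$, take $(\lambda,d)=(\lambda_{i+1},d_{i+1})$ to obtain $\gamma_{i+1}\le(\theta_i/\theta_{i+1})\gamma_{i+1}+\ell_i$. Since $\theta_{i+1}/(\theta_{i+1}-\theta_i)\le2k$,
\[
\gamma_{i+1}\le2k\ell_i\le(8k/L)\gamma_i\le\gamma_i/2 .
\]

\emph{The total weight is small.} As a function of $v=\hat\sigma_z^2x$, the quantity $\phi_z(x)$ is increasing, subadditive, and at most $\min\{2\sqrt{v/n},v/\tau\}$. Lemmas \ref{lem:tv} and \ref{lem:sub} give $\sum_zm_z(\sigma_z^*)^2\le3mH^2$. For $d\in\cP$, Cauchy--Schwarz, the definition of $\cK$ and Lemma \ref{lem:safe} therefore yield
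\[
\Phi(\lambda d)\lesssim\sqrt{\frac\lambda n}\sum_z\sigma_z^*\sqrt{d(z)}+\frac{\lambda\ip d\xi}{\tau}
\lesssim\sqrt{\frac{\lambda\,mH^2\kappa K}{n}}+\frac{\lambda\eps}{L^3}\lesssim(\sqrt\lambda+\lambda)\frac{\eps}{L^3}.
\]
Together with $\lambda_1\eps/L\le\gamma_1=\Phi(\lambda_1d_1)$, this implies $\lambda_1\lesssim L^{-4}$ and $\gamma_1\lesssim\eps/L^5$. Hence $\sum_i\lambda_i\le2\gamma_1L/\eps\le1$.

\emph{The gradient is small.} Use \eqref{eq:resid} with $i=k$ and $\lambda=1/n$. Because $d\le1$ and $\hat\sigma_z\le\tau$, each slope $\phi_z'$ falls by a factor of at most $\sqrt2$ between $y_k$ and $y_k+d/n$. Thus
\[
\ip{d}{\nabla\Phi(y_k)}\le\sqrt2\,(\theta_k+n\ell_k)\lesssim\eps/L+n2^{-k}\eps\lesssim\eps/L .\qedhere
\]
\end{proof}

\subsection{Inherent Exploration and Global Convergence}

Lemma \ref{lem:critic} shows that coverage of $\pi^*$ makes the evaluation accurate along $\pi^*$. The next lemma closes the loop: such accuracy makes the updated policy cover $\pi^*$.

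\begin{lemma}\label{lem:explore}
Suppose that Assumption \ref{ass:cov} holds and $E\le\eps/2$. Then $\nu$ is well defined, $J^*-J(\nu)\le3\eps$, and $\pi^+=\frac12\pi+\frac12\nu$ satisfies $\Psi_n(\pi^+)\lesssim\eps/L$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:critic}, both $D(s_1)$ and $\ip{d^*}g$ are at most $\eps/2$, and $\ip{d^*}\xi\lesssim H\eps$. The first two claims follow from Lemma \ref{lem:design} and \eqref{eq:nu}.

Let $d^\flat\le d^*$ be the flow of the true kernel that follows $\pi^*$ and stops just before the first pair with $m_z=0$. By Lemma \ref{lem:sub}, it stops with probability at most $2KCL/m\le\zeta$. Where $m_z>0$, we have $d^*(z)\le8Cm_z/m=\kappa m_z/2$. Since $d^\flat$ has at most $K$ nonzero entries, $2d^\flat\in\cK$. Let $d'\le2d^\flat$ be the transport of $d^\flat$ to $\hat P^0$. Then $d'\in\cK$ and $\ip{d'}g\le\eps$, so $d'\in\cP$.

Split $u=\nabla\Phi(y_k)$ as in \eqref{eq:split}. Lemma \ref{lem:tv} gives $\ip{d^*-d^\flat}{u^{(1)}}\le H\zeta$. Lemma \ref{lem:transport} with $\eta=1/6$ gives $\ip{d^\flat}{u^{(1)}}\le2\ip{d'}{u}+O(H\zeta)$. By Lemma \ref{lem:design},
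\begin{equation}\label{eq:grad}
\ip{d^*}{u}\lesssim\ip{d'}u+H\zeta+\ip{d^*}\xi/\tau\lesssim\eps/L .
\end{equation}

Write $w_z=1+nd^{\pi^+}(z)$. By \eqref{eq:nu}, $ny_k(z)\le6w_z$. If $\hat\sigma_z^2w_z\ge\tau^2$, then $u_z\ge\hat\sigma_z/\sqrt{7w_z}$. Otherwise $\hat\sigma_z/\sqrt{w_z}\le\tau/w_z$. In both cases,
\[
\frac{\sigma_z^*}{\sqrt{w_z}}\le\sqrt7\,u_z+\frac{\tau}{w_z}+\sqrt{\frac{\xi_z}{w_z}} .
\]
Sum against $d^*$, and use \eqref{eq:grad}, \eqref{eq:chi} and $\chi_n(\pi^+)\le2\chi_n(\pi)$. We obtain
\[
\Psi_n(\pi^+)\lesssim\eps/L+\tau\chi_n(\pi)+\sqrt{H\eps\,\chi_n(\pi)}\lesssim\eps/L .\qedhere
\]
\end{proof}

The constant in this bound does not depend on how well earlier policies covered $\pi^*$. Losses of coverage therefore do not compound over epochs, which leads to the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every MDP, incumbent $\mu$, $C\ge1$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.
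\begin{enumerate}
\item[(a)] $J(\mu)=J(\pi_1)\le J(\pi_2)\le\cdots$, and every change of policy is a strict improvement.
\item[(b)] If Assumption \ref{ass:cov} holds, then for all $t\ge1$,
\[
J^*-J(\pi_t)\le c\,\sqrt{\frac{H^3SC}{t}}\ \log^4\frac{2SAHCt}{\delta}.
\]
\end{enumerate}
The policy changes $O(\log T)$ times in the first $T$ episodes.
\end{theorem}
\begin{proof}
With probability at least $1-\delta$, the good events of all epochs hold. If an epoch accepts, then \eqref{eq:nu} gives
\[
J(\nu)\ge\uV(s_1)-2\eps\ge\hat J+\eps\ge J(\pi)+\eps/2 .
\]
This proves (a).

For (b), let $\Gamma_j=(J^*-J(\pi^{(j)}))/\eps_j$. Then $\Gamma_0\le1$ and
\begin{equation}\label{eq:rec}
\Gamma_{j+1}=\begin{cases}\Gamma_j+(J^*-J(\nu_j))/\eps_j&\text{if epoch $j$ accepts,}\\ 2\Gamma_j&\text{if it rejects.}\end{cases}
\end{equation}
In particular, $\Gamma_j$ is nondecreasing.

We prove by induction that $E_j\le\eps_j/2$ for all $j$. Suppose this holds for all $i<j$. In each such epoch, $\nu_i$ is well defined, and Lemma \ref{lem:critic} gives
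\[
(\Gamma_i-1)\eps_i\le\uV(s_1)-\hat J\le(\Gamma_i+\tfrac12)\eps_i .
\]
So acceptance implies $\Gamma_i\ge5/2$, and $\Gamma_i\ge4$ implies acceptance. Once some epoch has accepted, a rejection raises $\Gamma$ to at least $5$. Hence, among the epochs before $j$, at most one rejection follows the first acceptance. It follows that either $\pi^{(j)}=\mu$, or $\pi^{(j)}=\frac12\pi^{(i)}+\frac12\nu_i$ for some $i\in\{j-2,j-1\}$.

In the first case use \eqref{eq:base}. In the second, use Lemma \ref{lem:explore} for epoch $i$, together with $n_j\ge n_i$, $\eps_i\le4\eps_j$ and $L_j\le4L_i$. Either way $\Psi_{n_j}(\pi^{(j)})\lesssim\eps_j/L_j$, with a constant independent of $j$. Lemma \ref{lem:critic} gives $E_j\lesssim\eps_j/\sqrt{L_j}$, which is at most $\eps_j/2$ when $c_0$ is large. This completes the induction.

By \eqref{eq:rec} and Lemma \ref{lem:explore}, acceptance gives $\Gamma_{j+1}\le\Gamma_j+3$, while rejection gives $\Gamma_{j+1}<8$. Thus $\Gamma_j\le8+3j$. If episode $t$ lies in epoch $j$, then
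\[
4^{j-1}\le t\le3\sum_{i\le j}n_i\lesssim n_j .
\]
The upper bound gives $\eps_j\lesssim L_j^3\sqrt{H^3SC/t}$. The lower bound gives $j\lesssim\log(2t)$ and, with $c_0$ now fixed, $L_j=O(\log(2SAHCt/\delta))$. This proves (b) and the bound on the number of changes.
\end{proof}

Summing (b) over $t\le T$ gives regret $\tilde{\mathcal O}(\sqrt{H^3SCT})$ for all $T$ simultaneously. A wrong input $C$ can void (b), but it never affects (a). The method only runs $\mu$ and does not need its action probabilities.

\begin{remark}[Computation]
In the variables $(\lambda,\lambda d)$, problem \eqref{eq:design} maximizes a smooth concave function of $O(SAH)$ variables under $O(SAH)$ linear constraints. An epoch requires $k$ such programs, $k$ forward passes and one backward pass. We have analyzed exact maximizers.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Xie et al.\ \cite{XJWXB21} prove the following for an absolute constant $c'>0$. Let $S,H\ge3$, $A,C\ge2$ and $\epsilon\le1/12$. Any online learner that is given $\mu$ and plays at most $c'H^3S\min\{A,C\}/\epsilon^2$ episodes outputs a policy with expected gap at least $\epsilon$ on some instance satisfying Assumption \ref{ass:cov}. Their random initial state costs one extra layer in our model. Theorem \ref{thm:main} is therefore optimal up to logarithms when $A\ge C$, and monotonicity has no polynomial cost in that regime.

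When $A$ is small, an unconstrained learner can ignore $\mu$ and avoid any dependence on $C$. We show that a monotone learner cannot.

\begin{theorem}\label{thm:lower}
Let $b$ be an integer with $1\le b\le H/2$, and let $C\ge2^b$ and $\delta\le1/8$. There are a policy $\mu$ and a family of MDPs with $S=A=2$, all satisfying Assumption \ref{ass:cov}, with the following property. If a learner is $\delta$-monotone on every member, then for each $T$ there is a member on which, with probability at least $1/2$,
\[
J^*-J(\pi_t)\ge\frac H{32}\min\Big\{1,\sqrt{C/T}\Big\}\qquad\text{for all }t\le T .
\]
If $C=2^b$, then $\mu$ is the uniform policy.
\end{theorem}
\begin{proof}
In the first $b$ layers the state is \emph{on} or \emph{off}, and $s_1$ is on. At an on state, action $1$ stays on and action $0$ moves to off. All other states have one action, and off stays off. After layer $b$ the process enters a good or a bad state and remains there. The good state pays $1$ per step, and all other rewards are zero. For a parameter $|\omega|\le1/8$, the good state is entered with probability $\frac12+\omega$ if action $1$ was played $b$ times, and with probability $\frac12$ otherwise.

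Let $\alpha(\pi)$ be the probability that $\pi$ plays action $1$ all $b$ times. It does not depend on $\omega$, and
\[
J(\pi)=(H-b)\big(\tfrac12+\omega\,\alpha(\pi)\big).
\]
The incumbent plays action $1$ with probability $C^{-1/b}\le1/2$, so $\alpha(\mu)=1/C$. If $\omega\ge0$, always playing $1$ is optimal and has occupancy ratio at most $C$. If $\omega<0$, playing $0$ at $s_1$ is optimal and has ratio at most $2$. So Assumption \ref{ass:cov} holds for every $\omega$.

Let $\mathbb P_\omega$ be the law of the first $T$ policies and episodes. Let $\mathcal E$ be the event that $\alpha(\pi_t)=1/C$ for all $t\le T$. For $\omega>0$, monotonicity forces $\min_{t\le T}\alpha(\pi_t)\ge1/C$ with probability at least $1-\delta$. For $\omega<0$, it forces $\max_{t\le T}\alpha(\pi_t)\le1/C$ with the same probability. As $\omega\to0$, $\mathbb P_\omega$ tends to $\mathbb P_0$ in total variation. Hence $\mathbb P_0(\mathcal E)\ge1-2\delta\ge3/4$.

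Now take $\omega=\frac18\min\{1,\sqrt{C/T}\}$. Stop the record as soon as a policy with $\alpha(\pi_t)\ne1/C$ is selected, before it is run. The stopped record determines $\mathcal E$. By the chain rule, the Kullback--Leibler divergence between its laws under $0$ and $\omega$ is at most
\[
(T/C)\,\mathrm{kl}\big(\tfrac12,\tfrac12+\omega\big)\le3\omega^2T/C\le3/64 .
\]
Pinsker's inequality gives $\mathbb P_\omega(\mathcal E)\ge3/4-\sqrt{3/128}>1/2$. On $\mathcal E$, every gap up to episode $T$ equals $(H-b)\,\omega\,(1-1/C)\ge H\omega/4$.
\end{proof}

With $b=\lfloor H/2\rfloor$ and $C=2^b$, a monotone learner that starts from the uniform policy can keep a gap of $H/32$ for $2^{\lfloor H/2\rfloor}$ episodes.

\section{Concluding Remarks}

We have shown that a learner can improve monotonically, using only the episodes it plays, and still converge at the minimax rate for single-policy coverage. Truncation makes every update safe, and the Tsallis regularizer keeps the truncation bias away from the optimal policy.

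Several questions remain. First, for $A<C$ our lower bounds are of order $(H^2C+H^3SA)/\epsilon^2$, which can be smaller than the upper bound by a factor of up to $SH$. Second, our policies are mixtures whose components use one bit of memory, and monotonicity concerns the expected return of the mixture. We do not know whether Markov policies can attain the same rate. Finally, it would be useful to extend the validation argument to function approximation, where occupancies cannot be checked state by state.

\appendix
\section{Supplementary Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
For each batch and each $z$, draw in advance an independent sequence of outcomes of $z$, and let successive visits read successive entries. The first $N_z$ entries of the sequences of the later batches form the ideal tables. Given the first batch, these entries are independent draws from the true laws.

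Let $v=Nd^{\pi'}(z)$. The number of visits to $z$ in a batch is binomial with mean $v$. By Bernstein's inequality, it differs from $v$ by more than $v/4+L/8$ with probability at most $2e^{-L/70}$. Exclude this event for all pairs and batches.

If $c_z<L$, then $v\le3L/2$. If $c_z\ge L$, then $v\ge0.7L$, so every batch count lies in $[0.57v,1.43v]$. For large $L$ it follows that $v/8\le N_z\le0.36v$. In particular, every batch visits $z$ at least $N_z$ times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:faith}]
Condition on the counts and fix one kernel. For fixed $V$ and $\alpha$, inequality \eqref{eq:faith} is preserved under convex combinations of $x$. It therefore suffices to treat the vertices of $2\cK$. These have the form $x_z=2\kappa m_z\mathbf 1\{z\in I\}$ with $|I|\le K$, and there are at most $(KA+1)^K$ of them.

First let $V$ take values in the multiples of $1/(mH)$. There are at most $(mH+1)^K$ such functions. The sum in \eqref{eq:faith} is $2\kappa$ times a sum of independent centered variables bounded by one, with total variance $v=\sum_{z\in I}m_z\Var_z(V)$. By Bernstein's inequality, with probability at least $1-2e^{-KL}$ its absolute value is at most
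\[
2\kappa\big(\sqrt{2vKL}+\tfrac23KL\big)\le\alpha\ip x{\Var(V)}+3\zeta/\alpha\qquad\text{for all }\alpha\in(0,1].
\]
Since $(KA+1)(mH+1)\le e^{L/2}$, this holds for all vertices and all such $V$ with probability at least $1-2e^{-L/2}$.

Rounding a general $V$ to the grid changes $(\hat P_z-P_z)V$ by at most $2/(mH)$, and $\Var_z(V)$ by at most $1/(mH)$. Because $\sum_zm_z\le mH$, the total effect on \eqref{eq:faith} is at most $6\kappa\le\zeta$. A union bound over the $k+1$ kernels finishes the proof.
\end{proof}

\end{document}
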